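# SINGULAR SUBGRADIENTS AND THE SIZE OF THE SET WHERE SUBGRADIENTS EXIST

Claude

*Autonomous unpublished manuscript*

**Abstract.** At almost every point where a lower semicontinuous function on $R^n$ is finite, either it has a Clarke subgradient or its cone of singular subgradients contains a half-plane. Conversely, every closed convex cone containing a half-plane is, almost everywhere, the singular cone of a continuous function that has subgradients almost nowhere. We find the least possible Hausdorff dimension of the set of points with subgradients in two situations: near a point that has no subgradient and a given singular cone, and for continuous functions whose singular cones all lie in a given closed convex cone. For minimization of a lower semicontinuous function subject to $F(x)+u\in C$, with $F$ locally Lipschitzian and $C\subset R^m$ nonempty, closed and convex, we prove that multipliers exist at all local solutions for almost every $u$ if $\dim C\ge m-1$. This can fail for every $C$ of lower dimension.

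*Key words and phrases:* subgradients, singular subgradients, Lagrange multipliers, calmness, Hausdorff dimension.

## 1. INTRODUCTION

In 1976 Clarke [6] showed that a Lipschitzian program with inequality constraints has Lagrange multipliers for almost every choice of the right sides. Rockafellar [12] later derived multipliers for a much wider class of problems from the subgradients of an optimal value function $p$. In his approach, a constraint qualification or a calmness assumption serves to keep the set $\partial p(u)$ from being empty. His rules also estimate the cone $\partial^\infty p(u)$ of singular subgradients. When this cone is $\{0\}$, the function is Lipschitzian and has subgradients throughout a neighborhood of $u$.

It does not seem to have been asked what a *nonzero* singular cone still guarantees. Given the singular cones of $f$, how small can the set $\operatorname{dom}\partial f=\{x\mid \partial f(x)\ne\emptyset\}$ be? The answer depends on two integers attached to a closed convex cone $K\subset R^n$:

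$$
l(K):=\dim[K\cap(-K)],\qquad 
h(K):=\begin{cases} l(K)&\text{if $K$ is a subspace,}\\ l(K)+1&\text{otherwise.}\end{cases}\tag{1.1}
$$

Thus $h(K)\ge2$ if and only if $K$ contains a half-plane.

For lower semicontinuous $f$, we show that almost every point where $f$ is finite has either a subgradient or a singular cone with $h\ge 2$ (theorem 3.1). Near a point with no subgradient and with singular cone $K$, the set $\operatorname{dom}\partial f$ has dimension at least $n+1-h(K)$ (theorem 3.2). Both statements are exact for every cone with $h(K)\ge2$, even among functions with a prescribed non-Lipschitzian modulus of continuity (theorem 4.1). In particular, a continuous function of several variables may have subgradients only on countably many lines. This settles in the negative a question of Rifford [11, Section 2.4], who proved that a continuous function of one variable has limiting subgradients almost everywhere and asked about higher dimensions.

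More information about the function yields more subgradients. If $f$ is continuous and its singular cone lies in $K$ at *every* point, the least possible dimension is $\min\{n,\,n+1-l(K)\}$ (theorem 6.1 and remark 6.1). Optimal value functions do better still, because of their monotonicity. We prove that Clarke's theorem on multipliers survives the addition of one equality constraint, although calmness and the constraint qualification may then both fail almost everywhere (theorem 5.1). In the generality of [12] it does not survive the addition of two (theorem 5.2).

Our notation is that of [12]. Functions take values in $R\cup\{\infty\}$. Let $f$ be lower semicontinuous and finite at $x$. A vector $y$ is a *proximal subgradient* at $x$ if, for some $r>0$,

$$
f(x')\ge f(x)+y\cdot(x'-x)-r|x'-x|^2\quad\text{for all $x'$ near $x$.}\tag{1.2}
$$

Consider sequences of proximal subgradients $y^k$ at points $x^k\to x$ with $f(x^k)\to f(x)$. Their limits form the set $\hat\partial f(x)$. The limits of $t_ky^k$ with $t_k\downarrow0$ form the closed cone $\hat\partial^\infty f(x)$. (In [13] these two sets are written without the accent.) Clarke's sets are related to them by [12, (1.13)–(1.15)]:

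$$
\partial f(x)=\operatorname{cl\,co}[\hat\partial f(x)+\hat\partial^\infty f(x)],\tag{1.3}
$$

$$
\partial^\infty f(x)\supset \operatorname{cl\,co}\hat\partial^\infty f(x),\quad\text{with equality if }\partial f(x)=\emptyset .\tag{1.4}
$$

In particular, $\partial f(x)$ is empty exactly when $\hat\partial f(x)$ is. If (1.2) holds with an error $o(|x'-x|)$ in place of the quadratic term, $y$ is a *Fréchet subgradient*. Such vectors belong to $\hat\partial f(x)$ [13, 8.47].

We call $f$ *calm* at $x$ if $f(x')\ge f(x)-\lambda|x'-x|$ for some $\lambda$ and all $x'$ near $x$. When $f$ is bounded below, the inequality holds for all $x'$ once $\lambda$ is increased. Lebesgue measure is denoted by $\operatorname{meas}$, and $k$-dimensional Hausdorff measure by $\mathcal H^k$. A *$k$-flat* is an affine subspace of dimension $k$.

## 2. AUXILIARY RESULTS

We begin with the property of $h(K)$ that connects it with constraint qualifications:

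$$
\text{there is a subspace $V$ with }\dim V=h(K)\text{ and }K\cap V^\perp=\{0\}.\tag{2.1}
$$

If $K$ is a subspace, take $V=K$. Otherwise let $L=K\cap(-K)$ and take $V=L+Rv$, where $v\in L^\perp$ has positive inner product with every nonzero element of the pointed cone $K\cap L^\perp$.

The first three propositions are known. Proposition 2.1 is the unconvexified form of [12, theorem 8.2].

**PROPOSITION 2.1** [13, corollary 10.11]. Let $f$ be lower semicontinuous on $R^k\times R^{n-k}$ and finite at $(a,b)$. Suppose $\hat\partial^\infty f(a,b)$ has no nonzero element of the form $(0,z)$. Then for each $y\in\hat\partial[f(\cdot,b)](a)$ there is a $z$ with $(y,z)\in\hat\partial f(a,b)$.

**PROPOSITION 2.2** [12, theorem 3.1 and proposition 2.1]. Let $P(x,u)$ be lower semicontinuous, and equal to $\infty$ for $x$ outside a fixed bounded set. Then $p(u)=\min_xP(x,u)$ is lower semicontinuous. Where $p(u)$ is finite, each $y\in\hat\partial p(u)$ satisfies $(0,y)\in\hat\partial P(x,u)$ for some minimizing $x$, and the same holds for $\hat\partial^\infty$. If $\hat\partial^\infty p(u)=\{0\}$, then $p$ is Lipschitzian near $u$.

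**PROPOSITION 2.3.** Let continuous functions $f_k$ converge locally uniformly to $f$, and let $y$ be a proximal subgradient of $f$ at $x$. Then there are proximal subgradients $y^k\to y$ of $f_k$ at points $x^k\to x$.

*Proof.* For large $r$, the function $f(x')-y\cdot x'+r|x'-x|^2$ has $x$ as its only minimizer on a small closed ball around $x$. Replace $f$ by $f_k$ and take minimizers $x^k$ on this ball. They converge to $x$, and $y^k=y-2r(x^k-x)$ will do for large $k$. ∎

We shall also use the following fact [5]:

$$
\begin{gathered}\text{a finite function on an open box that is nondecreasing in each variable}\\ \text{is differentiable almost everywhere.}\end{gathered}\tag{2.2}
$$

The sets to which Fubini's theorem is applied below are obtained by countable Boolean operations from projections of Borel sets, so they are measurable. Note here that the graph of $\hat\partial f$ is a Borel set, because it is defined by the condition that $(x,f(x),y)$ lie in a certain closed set. The same goes for $\hat\partial^\infty f$.

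The next proposition underlies all of our positive results.

**PROPOSITION 2.4.** Let $p(a,b)$ be lower semicontinuous and bounded below on $R\times R^s$, where $s\ge0$, and nondecreasing in each component of $b$. Let $E$ be a Borel set on which $p$ is finite. Then almost every $(a,b)\in E$ has the following properties.

(a) The function $p(a,\cdot)$ is calm at $b$.

(b) Either $p$ is calm at $(a,b)$, or for every $\eta>0$ there exist $a'$ and $a''$ with

$$
a<a'<a''<a+\eta,\qquad (a'',b)\in E,\qquad p(a',b)<\min\{p(a,b),\,p(a'',b)\}.\tag{2.3}
$$

*Proof.* By working with $\min\{p,\alpha\}$ and $E\cap\{p<\alpha\}$ for $\alpha=1,2,\dots$, we may suppose $p$ is bounded. Assertion (a) then follows from (2.2).

Let $E'$ be the set of points of $E$ where the second alternative in (b) fails. Fix $b$ and write $\varphi=p(\cdot,b)$. The corresponding section of $E'$ is a countable union of sets $A$, for each of which a single number $\eta>\operatorname{diam}A$ witnesses the failure at all points of $A$. Hence

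$$
\varphi(a')\ge\min\{\varphi(a),\varphi(a'')\}\quad\text{whenever }a\le a'\le a''\text{ and }a,a''\in A .
$$

On the interval $(\inf A,\sup A)$ define the monotone functions

$$
\varphi_1(t)=\sup\{\varphi(a)\mid a\in A,\ a\le t\},\qquad \varphi_2(t)=\sup\{\varphi(a)\mid a\in A,\ a\ge t\}.
$$

Then $\varphi\ge\min\{\varphi_1,\varphi_2\}$, with equality at the points of $A$. Since $\varphi_1$ and $\varphi_2$ are differentiable almost everywhere, $\varphi$ is calm at almost every point of $A$.

It follows that at almost every point of $E'$ we have $p=q_\lambda$ for some integer $\lambda$, where

$$
q_\lambda(a,b)=\inf\nolimits_{a'}\{p(a',b)+\lambda|a'-a|\}\le p(a,b).
$$

The function $q_\lambda(a,b)+\lambda a$ is nondecreasing in all its variables, so $q_\lambda$ is calm almost everywhere by (2.2). Wherever $q_\lambda$ is calm and equals $p$, the function $p$ is calm too. ∎

**COROLLARY 2.4.1.** (Cf. [11, proposition 2.8] for the continuous case.) If $\varphi$ is lower semicontinuous on $R$, then $\hat\partial\varphi(a)\ne\emptyset$ at almost every $a$ where $\varphi$ is finite.

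*Proof.* The matter is local, so we may suppose $\varphi$ is bounded below. Apply the proposition with $s=0$ and $E=\{\varphi<\infty\}$.

If $\varphi$ is calm at $a$ with global constant $\lambda$, let $a_k$ minimize $\varphi+k|\cdot-a|^2$. Then $k|a_k-a|^2\le\varphi(a)-\varphi(a_k)\le\lambda|a_k-a|$. The proximal subgradients $2k(a-a_k)$ are therefore bounded and have a cluster point in $\hat\partial\varphi(a)$.

In the other case, $\varphi$ has local minimizers tending to $a$ with values below $\varphi(a)$. These values tend to $\varphi(a)$ by lower semicontinuity, so $0\in\hat\partial\varphi(a)$. ∎

## 3. BASIC THEOREMS ON THE EXISTENCE OF SUBGRADIENTS

We first identify the singular cones that can accompany an empty subgradient set on a set of positive measure.

**THEOREM 3.1.** Let $f$ be lower semicontinuous on $R^n$. At almost every point $x$ where $f$ is finite and $\partial f(x)=\emptyset$, one has

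$$
\hat\partial^\infty f(x)\cap v^\perp\ne\{0\}\quad\text{for every }v\ne0,\tag{3.1}
$$

and consequently $\partial^\infty f(x)$ contains a half-plane.

*Proof.* For $v\ne0$, let $E_v$ be the set of points where $f$ is finite, $\hat\partial f(x)=\emptyset$ and $\hat\partial^\infty f(x)\cap v^\perp=\{0\}$. At such a point, proposition 2.1 shows that the restriction of $f$ to the line $x+Rv$ has no limiting subgradient. By corollary 2.4.1, $E_v$ meets each line parallel to $v$ in a null set. Hence $E_v$ is null.

Because $\hat\partial^\infty f(x)$ is a closed cone, a point that lies in some $E_v$ lies in one with $v$ rational. This proves (3.1). In view of (1.4) and (2.1), condition (3.1) forces $h(\partial^\infty f(x))\ge2$. ∎

*Remark 3.1.* The cones with no half-plane are the pointed cones and the lines. The pointed case corresponds to directionally Lipschitzian functions, whose differentiability almost everywhere is studied in [2].

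Larger cones still leave a definite number of dimensions in $\operatorname{dom}\partial f$. For this it is enough to know the cone at one point.

**THEOREM 3.2.** Let $f$ be lower semicontinuous on $R^n$ and finite at $\bar x$, with $\partial f(\bar x)=\emptyset$. Put $h=h(\partial^\infty f(\bar x))$. Then for every neighborhood $U$ of $\bar x$, the set $U\cap\operatorname{dom}\partial f$ has a projection of positive measure onto some subspace of dimension $n+1-h$. In particular,

$$
\mathcal H^{\,n+1-h}(U\cap\operatorname{dom}\partial f)>0.\tag{3.2}
$$

*Proof.* We have $h\ge1$, since $f$ is not Lipschitzian near $\bar x$. Take $V$ as in (2.1) for $K=\partial^\infty f(\bar x)$. In orthonormal coordinates write $x=(a,b)$ and $y=(y_a,y_b)$, with $a,y_a\in V=R^h$.

For $\varepsilon>0$ sufficiently small, the set

$$
O=\{x\mid |x-\bar x|<\varepsilon,\ f(x)<\alpha\},\qquad\alpha=f(\bar x)+\varepsilon,
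$$

lies in $U$, and all proximal subgradients at its points satisfy $|y_a|\ge\varepsilon(1+|y|)$. Otherwise there would be proximal subgradients $y^k$ at points $x^k\to\bar x$, with $f(x^k)\to f(\bar x)$ and $|y^k_a|<(1+|y^k|)/k$. Since $\hat\partial f(\bar x)=\emptyset$, we would have $|y^k|\to\infty$, and $y^k/|y^k|$ would cluster at a unit vector in $K\cap V^\perp$. By passing to limits we obtain, for $x\in O$,

$$
y_a\ne0\quad\text{for every }y\in\hat\partial f(x)\text{ and every nonzero }y\in\hat\partial^\infty f(x).\tag{3.3}
$$

Let $\beta(x)=|x-\bar x|^2/(\varepsilon^2-|x-\bar x|^2)$ for $|x-\bar x|<\varepsilon$, and $\beta=\infty$ elsewhere. Put $g=f+\beta$ and $S=\{g<\alpha\}$. Then $g$ is lower semicontinuous and $\bar x\in S\subset O$. On $S$ we have $\hat\partial g=\hat\partial f+\nabla\beta$ and $\hat\partial^\infty g=\hat\partial^\infty f$. For $i=1,\dots,h$ define

$$
\pi_i(a,b)=(a_i,b),\qquad p_i(w)=\min\{g(x)\mid\pi_ix=w\},
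$$

so that $\pi_iS=\{p_i<\alpha\}$.

For $w\in\pi_iS$, proposition 2.2 and (3.3) show that every nonzero element of $\hat\partial^\infty p_i(w)$ has a nonzero first component. By theorem 3.1, $\hat\partial p_i(w)\neq\emptyset$ for almost every $w\in\pi_iS$. By proposition 2.2 again, each such $w$ belongs to $\pi_i(S\cap\operatorname{dom}\partial f)$. It remains to show that some $\pi_iS$ has positive measure.

Suppose they are all null. The function $p_0(b)=\min_ag(a,b)$ satisfies $p_0(\bar b)<\alpha$ and $\hat\partial^\infty p_0(\bar b)=\{0\}$, so it is Lipschitzian near $\bar b$. Thus the section $S_b=\{a\mid(a,b)\in S\}$ is nonempty for all $b$ near $\bar b$. By Fubini's theorem we can choose such a $b$ for which all coordinate projections of $S_b$ are null. (When $h=n$ the variable $b$ is absent.)

Take $a^0\in S_b$. There are arbitrarily small closed boxes containing $a^0$ in their interior whose boundaries miss $S_b$. On such a boundary $f(\cdot,b)\ge\alpha-\beta(\cdot,b)$, whereas $f(a^0,b)<\alpha-\beta(a^0,b)$. If the box is small enough, $f(\cdot,b)$ therefore attains its minimum over the box at an interior point $a^*$, and $(a^*,b)\in O$. Proposition 2.1, which applies by (3.3), gives an element $(0,z)\in\hat\partial f(a^*,b)$. This contradicts (3.3). ∎

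*Remark 3.2.* When $h=n$, (3.2) says only that $\operatorname{dom}\partial f$ has positive length. That case is closely related to the known existence of curves of descent; see [8].

## 4. FUNCTIONS WITH FEW SUBGRADIENTS

We show next that theorems 3.1 and 3.2 cannot be improved for any cone containing a half-plane.

**THEOREM 4.1.** Let $K\subset R^n$ be a closed convex cone with $h=h(K)\ge2$. Let $\omega$ be a positive nondecreasing function on $(0,\infty)$ with $\omega(r)\to0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. Then there is a bounded function $f$ on $R^n$, with $|f(x)-f(x')|\le\omega(|x-x'|)$ for $x\ne x'$, such that

(a) $\operatorname{dom}\partial f$ is contained in a countable union of $(n+1-h)$-flats;

(b) for almost every $x$, one has $\partial f(x)=\emptyset$ and $\hat\partial^\infty f(x)=\partial^\infty f(x)=K$.

*Remark 4.1.* It is known that *proximal* subgradients can be very scarce, even for Lipschitzian functions [3]. They always exist on a dense set, however. To make $\partial f(x)$ empty, one must force all the proximal subgradients near $x$ to be large. The choice $\omega(r)=r\log(1/r)$ for small $r$ makes our $f$ Hölder continuous of every order less than 1.

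We may assume that $K$ spans $R^n$. In the general case, we construct the function on the span of $K$ and compose it with the orthogonal projection onto that span.

If $K=R^n$, put $\kappa\equiv0$. Otherwise fix a unit vector $e\in\operatorname{int}K$ and put $\kappa(y)=\max\{t\mid y-te\in K\}$. In both cases $\kappa$ is finite, concave and positively homogeneous, hence Lipschitzian, and $K=\{\kappa\ge0\}$. In the second case $L=K\cap(-K)$ has dimension $h-1$, and

$$
\kappa(y+z+te)=\kappa(y)+t\quad\text{for }z\in L,\ t\in R.\tag{4.1}
$$

For $0<\theta\le\frac12$ and $j\ge0$ we consider the open set

$$
\Omega(\theta,j)=\{y\mid \kappa(y)+\theta|y|>j\}.\tag{4.2}
$$

Two lemmas about these sets prepare for the proof.

**LEMMA 1.** For each $y\in\Omega(\theta,j)$ there exist a subspace $M$ of dimension $h-1$ and a number $\gamma>0$ such that

$$
\kappa(z)+\theta|z|\ge j+\gamma(1+|z|)\quad\text{for all }z\in y+M.\tag{4.3}
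$$

*Proof.* Note that $y\neq0$. Choose $\theta'\in(0,\theta)$ so that $\zeta=\theta'y/|y|$ satisfies $\kappa(y)+\zeta\cdot y>j$. If $K=R^n$, let $M=\zeta^\perp$. Otherwise let

$$
M=\Big\{z-\frac{\zeta\cdot z}{1+\zeta\cdot e}\,e\ \Big|\ z\in L\Big\}.
$$

Either way, $\dim M=h-1$ and the function $\kappa(z)+\zeta\cdot z$ is constant on $y+M$; in the second case this follows from (4.1). Now use $\theta|z|\ge\zeta\cdot z+(\theta-\theta')|z|$. ∎

**LEMMA 2.** Let $y,y'\in\Omega=\Omega(\theta,j)$ and $\varepsilon\in(0,1)$, and let $B$ be the open unit ball. There is a $C^\infty$ function $\rho$ with compact support in $B$ such that $y+\nabla\rho\in\Omega$ everywhere, and $y+\nabla\rho=y'$ on an open subset of $B$ of measure greater than $(1-\varepsilon)\operatorname{meas}B$.

*Proof.* Write $y\to y'$ if this is true for every $\varepsilon$. The relation is transitive. Indeed, the open set where $y+\nabla\rho=y'$ can be nearly filled by finitely many disjoint balls, and on each of them one can add a rescaled copy $r\rho'((x-x_0)/r)$ of a function $\rho'$ belonging to the next pair.

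Suppose first that the whole line through $y$ and $y'$ lies in $\Omega$, and put $\nu=y'-y$. Let $\sigma$ be a smooth function of period 1 with $\sigma'=1$ on $[0,1-\varepsilon/3]$. Let $\chi$ be a smooth cutoff function supported in $B$ and equal to 1 on an open set of measure greater than $(1-\varepsilon/3)\operatorname{meas}B$. Set $\rho(x)=k^{-1}\chi(x)\sigma(k\,\nu\cdot x)$. Then $y+\nabla\rho$ stays within $O(1/k)$ of a fixed compact segment of the line, and $\rho$ has both properties when $k$ is large. Hence $y\to y'$.

Consider now the equivalence relation on $\Omega$ generated by lying on a common line contained in $\Omega$. Its classes are open. To see this, given $y$, take a unit vector $\nu$ in the subspace $M$ of lemma 1. For $y''$ near $y$, the point $y+\nu+t(y''-y-\nu)$ is at distance $|t|\,|y''-y|$ from the point $y+(1-t)\nu$ of $y+M$. By (4.3) and the Lipschitz continuity of $\kappa$, it lies in $\Omega$ for all $t\in R$ when $|y''-y|$ is small. Thus $y''$ and $y$ are both equivalent to $y+\nu$.

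Finally, $\Omega$ is connected. If $K=R^n$, it is the complement of a closed ball or a point, and $n\ge2$. Otherwise (4.1) shows that $\Omega+te\subset\Omega$ for $t\ge0$, and that any segment lies in $\Omega$ once it is translated far enough along $e$. So there is only one class. ∎

*Remark 4.2.* The oscillations in lemma 2 are a standard device of convex integration [9]; compare also Alberti's theorem on prescribing gradients outside a small set [1]. In step 2 below, a function is lowered locally by taking a minimum, as in Perron's method for Hamilton–Jacobi equations [10].

*Proof of theorem 4.1.* Let $\|\varphi\|$ be the larger of $\sup|\varphi|$ and $\sup|\varphi(x)-\varphi(x')|/\omega(|x-x'|)$. The assumptions on $\omega$ imply that

$$
\|\varphi_r\|\to0\quad\text{if the $\varphi_r$ have a common Lipschitz constant and }\sup|\varphi_r|\to0.\tag{4.4}
$$

Let $U$ be open and let $\theta:R^n\to(0,\frac12]$ be continuous. We say that a continuous function *satisfies $(\theta,j)$ on $U$* if

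$$
\kappa(y)+\theta(x)|y|\ge j\quad\text{for every proximal subgradient $y$ at every $x\in U$.}\tag{4.5}
$$

This property is preserved by finite minima and, by proposition 2.3, by locally uniform limits.

We say that the function satisfies $(\theta,j)$ *strictly* on $U$ if, near each point of $U$, it is the minimum of finitely many $C^\infty$ functions $\phi$, called *pieces*, with $\nabla\phi(x)\in\Omega(\theta(x),j)$. A piece is *active* at a point where it attains the minimum. Any Fréchet subgradient of the minimum equals the gradient of every active piece, so the strict property implies (4.5).

We shall construct functions $f_j$, decreasing open sets $U_j$, and a nonincreasing sequence of continuous functions $\theta_j$ with $2^{-j-1}\le\theta_j\le\frac12$, such that

(i) the complement of $U_j$ is covered by countably many $(n+1-h)$-flats;

(ii) $f_j$ satisfies $(\theta_j,j)$ strictly on $U_j$;

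(iii) $f_j$ satisfies $(\theta_i,i)$ on $U_i$ for every $i\le j$.

Fix unit vectors $d_0,d_1,\ldots\in K$ having every unit vector of $K$ as a cluster point. Start with $U_0=R^n$, $\theta_0=\frac12$, $\varepsilon_0=\frac14$ and $f_0(x)=c\arctan(d_0\cdot x)$, where $c>0$ is so small that $\|f_0\|\le\frac14$. Suppose stage $j$ has been reached, with a tolerance $\varepsilon_j>0$.

*Step 1: decreasing $\theta_j$ on most of the space.* Put $\tau_j=2^{-j-2}$. Let $y_j$ be a positive multiple of $d_j$, with $|y_j|\ge j$, so large that the closed unit ball around $y_j$ lies in $\Omega(\tau_j,j)$.

By (i) and (ii), almost every $x_0$ is a point of $U_j$ at which $f_j$ is differentiable. All the pieces active at such a point have the same gradient $y$. Take $\rho$ from lemma 2 for the pair $y,y_j$ in $\Omega(\theta_j(x_0),j)$, with a small parameter $\varepsilon$, and add $r\rho((x-x_0)/r)$ to $f_j$. For all sufficiently small $r$ the following are true.

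- The closed ball of radius $r$ around $x_0$ lies in $U_j$.
- The added term has norm at most $\varepsilon_j/2$, by (4.4).
- The sum still satisfies $(\theta_j,j)$ strictly. Indeed, only the pieces active at $x_0$ matter on the ball, their gradients are uniformly close to $y$, and the range of $y+\nabla\rho$ is a compact subset of $\Omega(\theta_j(x_0),j)$.
- On an open subset of the ball, of relative measure greater than $1-\varepsilon$, the new pieces have gradients within distance 1 of $y_j$.

By Vitali's theorem, finitely many disjoint balls of this kind cover as much as we wish of the ball $\{|x|\le j+1\}$. Making all the corresponding additions, we obtain a function $g_j$ with $\|g_j-f_j\|\le\varepsilon_j$ that satisfies (ii) and (iii). Its pieces have gradients within distance 1 of $y_j$ on an open set $G_j\subset U_j$. By taking $\varepsilon$ small, we can arrange that $G_j$ contains a compact set $A_j$ with

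$$
\operatorname{meas}\big(\{|x|\le j+1\}\setminus A_j\big)<2^{-j}.\tag{4.6}
$$

Choose a continuous $\theta_{j+1}$ with $\tau_j\le\theta_{j+1}\le\theta_j$ that equals $\tau_j$ on $A_j$ and equals $\theta_j$ outside a compact subset of $G_j$. Then $g_j$ satisfies $(\theta_{j+1},j)$ strictly on $U_j$. Choose also $r_j\in(0,2^{-j})$ so that $G_j$ contains every closed ball of radius $r_j$ centered in $A_j$, and put

$$
\varepsilon_{j+1}=\min\{\varepsilon_j/2,\ r_j/10\}.\tag{4.7}
$$

*Step 2: increasing $j$ away from a family of flats.* Given any $x_0\in U_j$, let $\phi$ be a piece of $g_j$ that is active there. Apply lemma 1 to $y=\nabla\phi(x_0)$ and $\theta=\theta_{j+1}(x_0)$. Choose $N$ so large that $\gamma(1+|z|)\ge2$ whenever $|z-y|=N$. With $\Pi$ denoting the orthogonal projection onto $M$, define

$$
\psi(x)=\phi(x)+N|\Pi(x-x_0)|+|x-x_0|^2-r^2,\qquad Z=x_0+M^\perp .
$$

Here $Z$ is an $(n+1-h)$-flat, and $\psi$ is smooth off $Z$. The proximal subgradients of $\psi$ at $x$ have the form

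$$
z=\nabla\phi(x)+2(x-x_0)+\nu,\qquad \nu\in M,\quad|\nu|\le N,
$$

with $|\nu|=N$ when $x\notin Z$. By (4.3), if $r$ is small and $|x-x_0|\le r$, these vectors satisfy

$$
z\in\Omega(\theta_{j+1}(x),j)\quad\text{always},\qquad z\in\Omega(\theta_{j+1}(x),j+1)\quad\text{if }x\notin Z.\tag{4.8}
$$

Let $\Delta=\min\{\psi-g_j,0\}$ on the closed ball $|x-x_0|\le r$, and $\Delta=0$ outside it. Since $\phi\ge g_j$ near $x_0$, with equality at $x_0$, the function $\Delta$ is continuous and $-r^2=\Delta(x_0)\le\Delta\le0$. It has a Lipschitz constant independent of $r$. By (4.4) we may fix $r$ so that (4.8) holds and $\|\Delta\|\le\varepsilon_{j+1}$. We also require $r$ to be less than 1 and less than half the distance from $x_0$ to the complement of $U_j$.

The open sets $\{\Delta<0\}$ obtained in this way cover $U_j$. Write $U_j$ as the union of a locally finite sequence of compact sets, and cover each of them by finitely many of these open sets with centers in it. This gives a sequence of data $\Delta_k,\psi_k,Z_k$ and closed balls $B_k$. Because of the restriction on the radii, the family $\{B_k\}$ is locally finite in $U_j$. Define

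$$
f_{j+1}=g_j+\inf\nolimits_k\Delta_k,\qquad U_{j+1}=U_j\setminus\bigcup\nolimits_k(Z_k\cap B_k).
$$

Then $\|f_{j+1}-g_j\|\le\varepsilon_{j+1}$, and $U_{j+1}$ is an open set satisfying (i). Near a point $x\in U_{j+1}$, the function $f_{j+1}$ is the minimum of the finitely many $\psi_k$ with $\Delta_k(x)<0$. Hence (ii) holds by (4.8).

To check (iii), observe that a proximal subgradient of $g_j+\Delta_k$ at $x$ is one of $g_j$ if $\Delta_k(x)=0$, and one of $\psi_k$ otherwise. Thus each $g_j+\Delta_k$ satisfies $(\theta_i,i)$ on $U_i$ for $i\le j$. By Dini's theorem, the finite minima of these functions converge locally uniformly to $f_{j+1}$, which inherits the property. This completes the induction.

*Step 3: the limit.* By (4.7), the functions $f_j$ converge to a function $f$ with

$$
\|f\|\le\tfrac14+3\varepsilon_0=1,\qquad \|f-g_j\|\le4\varepsilon_{j+1}<r_j/2 .
$$

This $f$ satisfies $(\theta_j,j)$ on $U_j$ for every $j$. If $x\in\bigcap U_j$, any $y\in\hat\partial f(x)$ would satisfy $\kappa(y)+|y|/2\ge j$ for all $j$, which is impossible. This proves (a).

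By (i), (4.6) and the Borel–Cantelli lemma, almost every $x$ belongs to all the $U_j$ and to $A_j$ for all large $j$. Fix such an $x$. Each $y\in\hat\partial^\infty f(x)$ satisfies $\kappa(y)+\theta_{j+1}(x)|y|\ge0$, and $\theta_{j+1}(x)=\tau_j\to0$. Therefore $\hat\partial^\infty f(x)\subset K$.

For the reverse inclusion, take $j$ large. The function $g_j(x')-y_j\cdot x'$ has Lipschitz constant 1 on the ball $|x'-x|\le r_j$. Consequently

$$
x'\mapsto f(x')-y_j\cdot x'+2|x'-x|^2/r_j
$$

is larger on the boundary of this ball than at its center. At an interior minimizer, $f$ has a proximal subgradient within distance 4 of $y_j$. Since $|y_j|\to\infty$ and $y_j/|y_j|=d_j$, every unit vector of $K$ belongs to $\hat\partial^\infty f(x)$. Assertion (b) now follows from (1.4). ∎

## 5. MULTIPLIER RULES FOR ALMOST ALL PARAMETERS

We turn to the problem treated in [12, theorem 5.2]:

$$
\text{minimize } f(x)\quad\text{subject to}\quad F(x)+u\in C,\quad x\in D.\tag{5.1}
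$$

Here $f$ is lower semicontinuous on $R^n$, $F:R^n\to R^m$ is locally Lipschitzian, and $C$ and $D$ are closed. Local solutions are understood to have finite value. The multiplier rule at a local solution $\bar x$ is

$$
\exists\,y\in N_C(F(\bar x)+u)\quad\text{with}\quad 0\in\partial(f+\delta_D)(\bar x)+y\,\partial F(\bar x),\tag{5.2}
$$

where $\delta_D$ is the indicator of $D$, $N_C$ is the normal cone, and $\partial F$ is the generalized Jacobian.

The problem is *calm* at $\bar x$ if there is a $\lambda$ such that $f(x')\ge f(\bar x)-\lambda|u'-u|$ whenever $(x',u')$ is near $(\bar x,u)$ and $x'$ is feasible for $u'$. By [12, theorem 5.2], either calmness or the constraint qualification [12, (5.9)] implies (5.2). The following theorem assumes neither.

**THEOREM 5.1.** Suppose in (5.1) that $C$ is convex and $\dim C\ge m-1$. Then for almost every $u\in R^m$, every local solution $\bar x$ satisfies (5.2). If $\dim C=m-1$, then for such $u$ and $\bar x$ either the problem is calm at $\bar x$, or $y$ can be chosen parallel to the affine hull of $C$.

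*Remark 5.1.* For inequality constraints alone, Clarke [6] obtains multipliers by proving calmness almost everywhere. With equality constraints, Burke [4] obtains calmness on a dense set of parameters, while Spingarn and Rockafellar [14] obtain multipliers almost everywhere for sufficiently smooth data by Sard's theorem.

In the present setting one equality can destroy both sufficient conditions of [12]. Take $f$ to be a typical Brownian path on $R$, and impose $u-x=0$. By the law of the iterated logarithm, calmness fails for almost every $u$. The constraint qualification fails for every $u$, because $f$ is nowhere locally Lipschitzian.

*Proof of theorem 5.1.* Put $s=m-1$ and $g=f+\delta_D$. We first replace $C$ locally by a set that is invariant under a cone.

Given $\bar w\in C$, choose linearly independent vectors $q_1,\dots,q_s$ with $\bar w+q_i$ in the relative interior of $C$. Let $Q$ be the convex cone they generate. For $w\in C$ near $\bar w$ we have $w+q_i\in C$, and hence $w+\sum t_iq_i\in C$ whenever $t_i\ge0$ and $\sum t_i\le1$. Therefore, if $W$ is a sufficiently small open ball around $\bar w$, the closed set $C'=(C\cap\operatorname{cl}W)+Q$ satisfies

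$$
C'+Q=C',\qquad C'\cap W=C\cap W.
$$

Countably many such balls cover $C$. It is thus enough to fix one of them and treat the local solutions with $F(\bar x)+u\in W$.

Let $v$ be a unit vector orthogonal to the $q_i$, and introduce coordinates $(a,b)$ by $u=av-\sum b_iq_i$. For each closed ball $B\subset R^n$ with rational center and radius, define

$$
p_B(u)=\min\{g(x)\mid x\in B,\ F(x)+u\in C'\}.
$$

This function is lower semicontinuous, bounded below, and nondecreasing in each $b_i$. For rational balls $B'\subset B$ and a positive integer $\lambda$, let $E(B,B',\lambda)$ be the Borel set of points $u=(a,b)$ such that

$$
p_{B'}(u)=p_B(u)<\infty,\qquad p_B(a,b')\ge p_B(a,b)-\lambda|b'-b|\ \text{ for all }b'.\tag{5.3}
$$

Apply proposition 2.4(a) to each $p_B$ on its effective domain. Apply proposition 2.4(b) to each $p_{B'}$ on each set $E(B,B',\lambda)$. We shall show that the conclusion holds for any $\bar u=(\bar a,\bar b)$ outside the union of the exceptional null sets.

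Let $\bar x$ be a local solution for $\bar u$, with $F(\bar x)+\bar u\in W$. Choose $B$ with $\bar x\in\operatorname{int}B$ and $p_B(\bar u)=g(\bar x)$. Choose rational balls $B_k\subset B$ with $\bar x\in\operatorname{int}B_k$ and diameters tending to 0. For some $\lambda$, independent of $k$, we have $\bar u\in E(B,B_k,\lambda)$ for all $k$. If some $p_{B_k}$ is calm at $\bar u$, then the problem is calm at $\bar x$, and (5.2) holds by [12, theorem 5.2].

Otherwise, (2.3) provides numbers $\bar a<a_k'<a_k''<\bar a+1/k$, with $(a_k'',\bar b)\in E(B,B_k,\lambda)$, and points $z^k\in B_k$ such that $F(z^k)+(a_k',\bar b)\in C'$ and

$$
g(z^k)+(\lambda+1)\varepsilon_k<\min\{p_B(\bar a,\bar b),\ p_B(a_k'',\bar b)\}\tag{5.4}
$$

for some $\varepsilon_k>0$. Put $\psi_k(u)=(\lambda+1)(|b-\bar b|^2+\varepsilon_k^2)^{1/2}$. Let $(x^k,u^k)$, with $u^k=(a^k,b^k)$, minimize

$$
g(x)+|x-z^k|^2+\psi_k(u)\quad\text{subject to}\quad x\in B,\quad\bar a\le a\le a_k'',\quad F(x)+u\in C'.\tag{5.5}
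$$

The minimum exists and is at most the left side of (5.4). When $a=\bar a$ or $a=a_k''$, the objective in (5.5) is at least $p_B(a,\bar b)$, by (5.3). Hence $\bar a<a^k<a_k''$.

We also have

$$
p_B(u^k)+|x^k-z^k|^2+(\lambda+1)|b^k-\bar b|<p_B(\bar u).
$$

The sequence $(x^k,b^k)$ is therefore bounded. By lower semicontinuity and (5.3), any cluster point $(x^*,b^*)$ satisfies

$$
p_B(\bar a,b^*)+|x^*-\bar x|^2+(\lambda+1)|b^*-\bar b|\le p_B(\bar u)\le p_B(\bar a,b^*)+\lambda|b^*-\bar b|.
$$

Thus $x^k\to\bar x$ and $u^k\to\bar u$. Since $g(x^k)<g(\bar x)$, it follows that $g(x^k)\to g(\bar x)$.

Put $w^k=F(x^k)+u^k$. For large $k$, the pair $(x^k,w^k)$ gives a local minimum of

$$
g(x)+|x-z^k|^2+\psi_k(w-F(x))\quad\text{over }R^n\times C.
$$

Varying $w$ shows that $y^k=-\nabla\psi_k(u^k)$ belongs to $N_C(w^k)$. These vectors are bounded and orthogonal to $v$. Along a subsequence they converge to a vector $y\perp v$, and $y\in N_C(F(\bar x)+\bar u)$ because $C$ is convex.

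Varying $x$ shows that $x^k$ is a local minimizer of $g+y\cdot F+\rho_k$, where

$$
\rho_k(x)=|x-z^k|^2+\psi_k(w^k-F(x))-y\cdot F(x).
$$

The Lipschitz modulus of $\rho_k$ at $x^k$ is at most $2|x^k-z^k|+|y^k-y|\operatorname{Lip}_F(x^k)$, which tends to 0. Together with $x^k\to\bar x$ and $g(x^k)\to g(\bar x)$, this is the hypothesis of [12, proposition 2.3], whose conclusion is $0\in\partial(g+y\cdot F)(\bar x)$. By [12, propositions 2.4 and 2.6], the latter set is contained in $\partial g(\bar x)+y\,\partial F(\bar x)$. This proves (5.2). When $\dim C=m-1$, the condition $y\perp v$ says that $y$ is parallel to the affine hull of $C$. ∎

**COROLLARY 5.1.1.** Let $f$ and $D$ be as in (5.1), and let the constraints be

$$
f_i(x)+u_i\le0\quad(i=1,\dots,m-1),\qquad f_m(x)+u_m=0,\qquad x\in D,
$$

with $F=(f_1,\dots,f_m)$ locally Lipschitzian. For almost every $u$, each local solution satisfies (5.2). Moreover, either the problem is calm there or one can take $y_m=0$.

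*Proof.* Take $C=R^{m-1}_-\times\{0\}$. ∎

**COROLLARY 5.1.2.** Let $f$ be lower semicontinuous on $R^n$ and, on an open box, nondecreasing in each of $x_2,\dots,x_n$. Then $\partial f(x)\ne\emptyset$ at almost every point of the box where $f$ is finite.

*Proof.* Take $F(x)=-x$, $D=R^n$ and $C=\{0\}\times R^{n-1}_-$. For $u$ in the box with $f(u)$ finite, $\bar x=u$ is a local solution, and (5.2) gives $y\in\partial f(u)$. ∎

The restriction on $\dim C$ cannot be relaxed for any convex set.

**THEOREM 5.2.** Let $C\subset R^m$ be nonempty, closed and convex, with $\dim C\le m-2$. There is a problem (5.1), with $f$ continuous, $F$ linear and $D=R^n$, that has optimal solutions for every $u$, but in which no feasible point satisfies (5.2) unless $u$ belongs to a certain countable union of $(\dim C+1)$-flats.

*Proof.* Let $V$ be the orthogonal complement of the subspace parallel to $C$, and let $\pi$ be the orthogonal projection onto $V$. Then $\dim V\ge2$, and $\pi C$ is a single point $c$. Theorem 4.1, applied in $V$ with $K=V$, gives a continuous function $\varphi$ with subgradients only on countably many lines.

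Take $n=m$, $f=\varphi\circ\pi$ and $F(x)=-x$. On the feasible set $u-C$ the objective is constant, so all feasible points are optimal. Condition (5.2) requires $\partial\varphi(\pi u-c)\ne\emptyset$. ∎

*Remark 5.2.* The objective can be made linear too, by minimizing $t$ over $(x,t)\in D=\operatorname{epi}f$. Condition (5.2) then requires a normal $(y,-1)$ to $\operatorname{epi}f$, which again means $y\in\partial f(x)$.

## 6. CONSEQUENCES OF A UNIFORM ESTIMATE

In theorem 4.1 the singular cone is prescribed almost everywhere. Calculus rules often give an estimate $\partial^\infty f(x)\subset K$ at every point. When $K$ contains a line without being a subspace, this raises the least dimension by exactly one.

**THEOREM 6.1.** Let $K\subset R^n$ be a closed convex cone with $l=l(K)\ge1$. Let $f$ be finite and continuous on a nonempty open set $U$, with $\partial^\infty f(x)\subset K$ for every $x\in U$. Then

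$$
\mathcal H^{\,n+1-l}(U\cap\operatorname{dom}\partial f)>0.\tag{6.1}
$$

*Remark 6.1.* The exponent cannot be raised. For $l\ge2$, apply theorem 4.1 within the subspace $L=K\cap(-K)$, with $L$ itself as the cone, and compose with the projection onto $L$. The resulting function has all its singular subgradients in $L\subset K$, and it has subgradients only on countably many $(n+1-l)$-flats. For $l=1$ the exponent is already $n$. For $l=0$, theorem 3.1 gives subgradients almost everywhere.

*Proof of theorem 6.1.* Choose coordinates $x=(z,a,b)\in R^{l-1}\times R\times R^s$ in which $K=R^{l-1}\times R\times K_1$, with $K_1$ pointed. We first eliminate $z$.

Take a closed ball $T\subset R^{l-1}$ and a closed box $I\subset R^{1+s}$ with $T\times I\subset U$. Let $\beta$ be a barrier function for $T$, as in the proof of theorem 3.2. The function $p(a,b)=\min_z\{f(z,a,b)+\beta(z)\}$ is continuous on $I$. By proposition 2.2, at interior points of $I$ it satisfies $\hat\partial^\infty p\subset R\times K_1$, and each interior point of $I$ in $\operatorname{dom}\partial p$ is the projection of a point of $U\cap\operatorname{dom}\partial f$. It therefore suffices to treat $l=1$, using only the inclusion $\hat\partial^\infty f\subset R\times K_1$.

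After a linear change in $b$, every nonzero vector of $K_1$ has all its components positive. After a translation and rescaling, $U$ contains $I=[-3,3]\times[-1,1]^s$. Write $y=(y_0,y_1,\dots,y_s)$. For every $\varepsilon>0$ there is a constant $c(\varepsilon)\ge0$ such that

$$
y_i\ge-c(\varepsilon)-\varepsilon|y_0|,\qquad i=1,\dots,s,\tag{6.2}
$$

for all proximal subgradients at points of $I$. Otherwise normalization and compactness would give a unit vector in $R\times K_1$ with $y_i\le-\varepsilon|y_0|$ for some $i\geq 1$, and there is no such vector. The inequalities extend to $\hat\partial f$ on the interior of $I$.

Suppose that $I\cap\operatorname{dom}\partial f$ is null. We shall deduce that $f$ is monotone in $b$ up to a linear term. Let $\mu$ be the oscillation of $f$ on $I$. For $0<\delta<1$ and $\lambda>\mu$, define on $I'=(-1,1)^{1+s}$ the continuous function

$$
q(a,b)=\min_{|a'|\le3}\{f(a',b)+k(a-a')\},\qquad k(t)=\lambda\max\{|t|-\delta,\,0\}.
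$$

A minimizing $a'$ satisfies $|a-a'|\le\delta+\mu/\lambda<2$. For such an $a'$ and all small $(t,w)$,

$$
q(a+t,b+w)\le f(a'+t,b+w)+k(a-a'),\qquad q(a+t,b)\le f(a',b)+k(a+t-a'),
$$

with equality at $(t,w)=0$. Hence every Fréchet subgradient $y$ of $q$ at $(a,b)$ satisfies

$$
y\in\hat\partial f(a',b),\qquad y_0\in\partial k(a-a').\tag{6.3}
$$

In particular, all components of $y$ are at least $-c(1)-\lambda$. A continuous function on an open box whose proximal subgradients have nonnegative components is nondecreasing in each variable [7]. Thus $q$ plus a linear function has this monotonicity. By (2.2), $q$ is differentiable almost everywhere. By the monotonicity, its distributional partial derivatives dominate its pointwise ones.

Since $I\cap\operatorname{dom}\partial f$ is null, (6.3) shows that $a'\ne a\pm\delta$ for almost every $(a,b)$. Therefore $|\partial_aq|$ equals $0$ or $\lambda$ almost everywhere. Using (6.2) with the parameter 1 in the first case and $\varepsilon$ in the second, we get

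$$
\partial_{b_i}q\ge-c(1)-\big(\varepsilon+c(\varepsilon)/\lambda\big)\,|\partial_aq|\quad\text{almost everywhere.}\tag{6.4}
$$

For fixed $b$, each set $\{a\mid q(a,b)<t\}$ is the trace on $(-1,1)$ of a union of open intervals of length greater than $2\delta$. It has at most $4+2/\delta$ boundary points there. The coarea formula for the Lipschitzian function $q(\cdot,b)$ then gives

$$
\int_{-1}^1|\partial_aq(a,b)|\,da\le(4+2/\delta)\mu .
$$

Now take $\varepsilon=\delta^2$ and $\lambda=(1+\mu+c(\delta^2))/\delta^2$, and let $\delta\downarrow0$. The last term of (6.4) tends to 0 in $L^1(I')$, and $q\to f$ uniformly on $I'$. Consequently $\partial_{b_i}f\ge-c(1)$ in the sense of distributions. In other words, $f+c(1)\sum b_i$ is nondecreasing in each $b_i$ on $I'$.

Extend this function by $\infty$ outside $I$ and apply corollary 5.1.2. It follows that $\partial f\ne\emptyset$ almost everywhere on $I'$, contrary to our supposition. ∎

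For $l=1$, theorem 6.1 gives subgradients on a set of positive measure. Unlike the set in corollary 5.1.2, this one need not have full measure.

**PROPOSITION 6.2.** Let $K=R\times R_+$. There is a continuous function $f$ on $R^2$ with $\partial^\infty f(x)\subset K$ for every $x$, and with $\partial f(x)=\emptyset$ on a compact set of positive measure.

*Proof.* Use the notation of Section 4 with $e=(0,1)$, and put $\Omega_j=\Omega(2^{-j-1},j)$. Start with $f_0(x)=e\cdot x$, and let $G_0$ be the open unit disk.

Suppose $f_j$ is smooth and $\nabla f_j=(j+1)e$ on an open set $G_j$. Apply lemma 2 to the points $(j+1)e$ and $(j+2)e$ of $\Omega_j$. Add rescaled copies of the resulting function on finitely many small disjoint closed disks that nearly fill $G_j$. This gives a smooth $f_{j+1}$, with $|f_{j+1}-f_j|\le2^{-j}$ and $\nabla f_{j+1}\in\Omega_j$ on $G_j$. It also gives an open set $G_{j+1}$ such that

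$$
\operatorname{cl}G_{j+1}\subset G_j,\qquad\operatorname{meas}(G_j\setminus G_{j+1})<2^{-j-1},\qquad\nabla f_{j+1}=(j+2)e\ \text{ on }G_{j+1}.
$$

Let $f=\lim f_j$. The set $T=\bigcap G_j$ is compact and has positive measure, and $f$ is smooth outside $T$. Because the $\Omega_j$ decrease, $f$ satisfies $(2^{-j-1},j)$ on $G_j$ for every $j$. As in step 3 of the proof of theorem 4.1, it follows that $\partial f(x)=\emptyset$ and $\partial^\infty f(x)\subset K$ for $x\in T$. ∎
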